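# HYBRID STEEPEST-DESCENT METHODS WITH LONG STEPS AND A HIDDEN TRIPLE HIERARCHICAL VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a hybrid steepest-descent method for a strongly monotone Lipschitzian variational inequality over the common solutions of an unconstrained convex minimization problem and a mixed equilibrium problem in a separable Hilbert space. The nominal step sizes tend to $2/L$, but $L$ need not be a Lipschitz constant of the gradient, even near the solutions. The Hessian is assumed bounded and Hölder continuous near a sublevel set. The method includes a vanishing random perturbation and a vanishing cap on the length of the gradient step. If some common solution has Hessian norm less than $L$, the iterates converge strongly, almost surely and from every starting point. Their limit solves the variational inequality over the common solutions of Hessian norm at most $L$. If $L>0$ is the least Hessian norm of a common solution, the cap decays at a prescribed rate and the step sizes approach $2/L$ slowly, the method solves a triple hierarchical variational inequality whose middle level minimizes that norm. No error bound, boundedness of the iterates, spectral gap or manifold structure is assumed.

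*Mathematics Subject Classification*: 49J40, 47J20, 47J25, 65K05, 90C25.

*Key words and phrases*: Triple hierarchical variational inequality, Hybrid steepest-descent method, Mixed equilibrium problem, Fejér monotonicity, Edge of stability.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a convex, twice continuously Fréchet differentiable function $f:H\to\mathbf R$, we write $\Gamma$ for the solution set of the minimization problem

$$\min_{x\in H}f(x).\tag{1.1}$$

Given $\Theta:C\times C\to\mathbf R$ and $\varphi:C\to\mathbf R$, the mixed equilibrium problem [5] asks for $x\in C$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1.2}$$

Its solutions form the set $\mathrm{MEP}(\Theta,\varphi)$. We assume that $\Omega:=\mathrm{MEP}(\Theta,\varphi)\cap\Gamma\neq\emptyset$. We also fix a $\kappa$-Lipschitzian and $\eta$-strongly monotone mapping $F:H\to H$, where $\kappa,\eta>0$.

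Yamada's hybrid steepest-descent method [2] solves the variational inequality for $F$ over the fixed points of a nonexpansive mapping. Ceng and Wen [1] combined it with the averaged mapping approach (see [3]) to treat triple hierarchical variational inequalities (see also [4]) over common solutions of minimization and equilibrium problems. Their step sizes $\lambda_n$ tend to $2/L$, where $L$ is a Lipschitz constant of $\nabla f$. This is as far as an argument based on nonexpansiveness can go.

We ask what such a method computes when $\lambda_n\to2/L$ and $L$ is *smaller* than the Lipschitz constant. Put

$$\ell(x)=\|\nabla^2f(x)\|,\qquad L_*=\inf_{p\in\Omega}\ell(p),\qquad\Omega_L=\{p\in\Omega:\ell(p)\le L\}.$$

The function $\ell$ is convex on $\Gamma$ (Lemma 2.3). Hence, if $\Omega_L\ne\emptyset$, exactly one $x_L\in\Omega_L$ satisfies

$$\langle Fx_L,x-x_L\rangle\ge0,\quad\forall x\in\Omega_L.\tag{1.3}$$

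For $L=L_*$ this is the following triple hierarchical variational inequality.

**THVI.** Find $x^*\in\Xi$ such that

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in\Xi,\tag{1.4}$$

where $\Xi=\operatorname{argmin}_\Omega\ell$. In terms of directional derivatives, $\Xi$ consists of the solutions $z^*\in\Omega$ of the hierarchical inequality

$$\ell'(z^*;z-z^*)\ge0,\quad\forall z\in\mathrm{MEP}(\Theta,\varphi)\cap\Gamma.\tag{1.5}$$

We show that long steps impose this middle level by themselves, although the method never evaluates a Hessian. Under conditions (A1)–(A2) below, with a small random perturbation and a vanishing cap on the gradient step, the iterates converge strongly to $x_L$ almost surely for every $L>L_*$. With suitable parameters they converge to the solution of THVI (1.4) when $L=L_*>0$ and $\Xi\ne\emptyset$. The main tool is a Fejér inequality that survives the loss of nonexpansiveness.

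For $C^3$ functions on $\mathbf R^d$ with bounded $\Gamma$, we also show that $2/L_*$ is the step size threshold for local convergence, with high probability, of the method without a cap.

The idea that long gradient steps enforce a bound on the Hessian comes from work on the "edge of stability" [6, 7, 8]. We compare our results with that work in Section 4.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We normalize $\min f=0$; the algorithm uses no values of $f$. The following conditions are in force throughout.

(A1) There are $r_0,\theta\in(0,1]$ and $M\ge1$ such that

$$\|\nabla^2f(x)\|\le M,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\theta$$

for all $x,y\in U:=\{z+w:f(z)\le r_0,\ \|w\|\le r_0\}$.

(A2) For all $x,y,z\in C$ we have $\Theta(x,x)=0$, $\Theta(x,y)+\Theta(y,x)\le0$ and $\limsup_{\tau\downarrow0}\Theta(x+\tau(z-x),y)\le\Theta(x,y)$. The functions $\Theta(x,\cdot)$ and $\varphi$ are convex and lower semicontinuous.

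In $\mathbf R^d$, (A1) holds whenever $\Gamma$ is bounded and $\nabla^2f$ is locally Hölder continuous. If $f(z)\le r_0$ and $\|w\|\le r_0$, then (A1) gives

$$\begin{aligned}
\|\nabla f(z+w)-\nabla f(z)-\nabla^2f(z)w\|&\le M\|w\|^{1+\theta},\\
|2f(z+w)-2f(z)-2\langle\nabla f(z),w\rangle-\langle\nabla^2f(z)w,w\rangle|&\le M\|w\|^{2+\theta}.
\end{aligned}\tag{2.1}$$

The first lemma is [9, Lemma 2.12], applied to the bifunction $\Theta(x,y)+\varphi(y)-\varphi(x)$.

**Lemma 2.1.** (see [9]). *Fix $r>0$. For each $x\in H$ there is a unique $z=:Qx\in C$ with*

$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

*The mapping $Q$ is firmly nonexpansive, and its fixed point set is $\mathrm{MEP}(\Theta,\varphi)$.*

Put $A=I-Q$. This mapping is also firmly nonexpansive, so

$$\|y-\alpha Ay-p\|^2\le\|y-p\|^2-\alpha\|Ay\|^2,\quad\forall y\in H,\ p\in\Omega,\ \alpha\in[0,1].\tag{2.2}$$

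**Lemma 2.2.** (see [10, Chapters 12 and 18]). *For $R>0$, let*

$$\Phi_R(x)=\min_{z\in H}\{\tfrac12\|x-z\|^2+Rf(z)\}.$$

*The minimum is attained at $J_Rx$, where $J_R=(I+R\nabla f)^{-1}$ is nonexpansive. Moreover, $\nabla\Phi_R=I-J_R$ is nonexpansive and*

$$\Phi_R(y)\ge\Phi_R(x)+\langle\nabla\Phi_R(x),y-x\rangle+\tfrac12\|\nabla\Phi_R(y)-\nabla\Phi_R(x)\|^2.\tag{2.3}$$

Clearly $0\le\Phi_R\le Rf$, and $\Phi_R$ is nondecreasing in $R$. The function $\sqrt{2\Phi_R}$ is $1$-Lipschitzian, being an infimum of such functions. Since $x=J_R(x+R\nabla f(x))$, we also have $\|\nabla\Phi_R(x)\|\le R\|\nabla f(x)\|$.

Fix an orthonormal basis $e_1,e_2,\dots$ of $H$. Fix also a sequence $\{d_i\}$ of unit vectors which is dense in the unit sphere, each $d_i$ being a finite linear combination of basis vectors.

**Lemma 2.3.** *(i) The function $\ell$ is convex on $\Gamma$. Hence $\Omega_L$ is closed and convex.*

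*(ii) Suppose that $z_k\rightharpoonup z$, $f(z_k)\to0$, $\nabla f(z_k)\to0$, $Az_k\to0$ and $\limsup_k\langle\nabla^2f(z_k)d_i,d_i\rangle\le L$ for every $i$. Then $z\in\Omega_L$.*

*Proof.* For $p\in\Gamma$ we have $\langle\nabla^2f(p)e,e\rangle=\lim_{\tau\to0}2f(p+\tau e)/\tau^2$, a limit of convex functions of $p$. Taking the supremum over unit vectors $e$ proves (i).

In (ii), weak lower semicontinuity of $f$ and the demiclosedness principle for $Q$ give $z\in\Omega$. For $0<\tau\le r_0$, (2.1) yields

$$f(z+\tau d_i)\le\liminf_kf(z_k+\tau d_i)\le\tfrac12\tau^2(L+M\tau^\theta).$$

Thus $\langle\nabla^2f(z)d_i,d_i\rangle\le L$ for all $i$, and $\ell(z)\le L$. ■

Let $\xi=\sum_i2^{-i}\zeta_ie_i$, where the $\zeta_i$ are independent and uniform on $[-1,1]$. Then $\|\xi\|\le1$.

**Lemma 2.4.** *Let $e$ be a unit vector in $\operatorname{span}\{e_1,\dots,e_k\}$. There is a constant $c(e)$ such that $\mathbf P(\xi\in Z)\le c(e)\tau$ whenever a Borel set $Z$ meets every line parallel to $e$ in a set of diameter at most $\tau$.*

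*Proof.* Condition on $\zeta_i$, $i>k$. The remaining part of $\xi$ is uniform on a fixed $k$-dimensional box, and Fubini's theorem applies. ■

## 3. Main Results

We begin with a single gradient step. A long step can increase the distance to a minimizer $p$, even when $\lambda\ell(p)<2$, because the Hessian at the current point may be much larger than at $p$. The first theorem repairs this by adding a small nonnegative term to the squared distance. We use the convention $\rho/0=\infty$.

**Theorem 3.1.** *Let $p\in\Gamma$, $\lambda\in[1/M,M]$ and $t\in(0,\frac12]$ satisfy $\lambda\ell(p)\le2-4t$. Put $R=5M/t$, and let $\rho>0$ be so small that $h:=3M^2R\rho$ satisfies*

$$h\le r_0,\qquad4RMh^\theta\le1.\tag{3.1}$$

*Define $B=\max\{2R^2\rho^2-\Phi_R,0\}$. For any $x\in H$, put*

$$g=\nabla f(x),\qquad\mu=\min\{\lambda,\rho/\|g\|\},\qquad\delta=\mu g,\qquad y=x-\delta.$$

*Then*

$$\|y-p\|^2+B(y)\le\|x-p\|^2+B(x)-\tfrac t2\|\delta\|^2,\tag{3.2}$$

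$$B(y+e)\le B(y)+2MR\|\delta\|\|e\|,\quad\forall e\in H.\tag{3.3}$$

*Proof.* Write $\Phi=\Phi_R$, $J=J_R$ and $\psi=\sqrt{2\Phi}$. If $g=0$, then $y=x$ maximizes $B$ and both claims hold. So let $g\ne0$. By convexity,

$$\langle g,x-p\rangle\ge f(x)+\langle g,w\rangle-f(p+w),\quad\forall w\in H.\tag{3.4}$$

*Case 1: $\psi(y)\ge2R\rho$.* Then $B(y)=0$ and $\psi(x)\ge R\rho$. Hence $f(x)\ge\Phi(x)/R\ge M\rho^2/2$. For $w=\rho g/\|g\|$ we have $f(p+w)\le M\rho^2/2$, so (3.4) gives $\langle g,x-p\rangle\ge\rho\|g\|$. Therefore

$$\|y-p\|^2\le\|x-p\|^2-2\rho\|\delta\|+\|\delta\|^2\le\|x-p\|^2-\|\delta\|^2,$$

which implies (3.2).

*Case 2: $\psi(y)<2R\rho$.* Now $B(y)-B(x)\le\Phi(x)-\Phi(y)$ and $\psi(x)\le3R\rho$. Put $z=Jx$ and $v=x-z=R\nabla f(z)$. Since $\psi(x)^2=\|v\|^2+2Rf(z)$, we have

$$\|v\|\le3R\rho\le h,\qquad f(z)\le h^2\le r_0,\qquad\|g\|\le(R^{-1}+M)\|v\|\le2M\|v\|.$$

Thus (2.1) applies at $z$ and at $p$ to increments of length at most $h$, and $Mh^\theta\le1/(4R)$. With $G=\nabla^2f(z)$, we obtain

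$$\Big\|g-\frac vR-Gv\Big\|\le\frac{\|v\|}{4R},\qquad2f(x)\ge\frac{2\|v\|^2}R+\langle Gv,v\rangle-\frac{\|v\|^2}{4R}.\tag{3.5}$$

These inequalities give

$$2f(x)-\langle g,v\rangle\ge\frac{\|v\|^2}{2R}.\tag{3.6}$$

Next, let $\tilde z=z-\mu v/R$. Since $\mu\le R$, (2.1) gives $\|R\nabla f(\tilde z)-v+\mu Gv\|\le\mu\|v\|/(4R)$. Together with (3.5), this shows that

$$\|\tilde z+R\nabla f(\tilde z)-y\|\le\frac{\mu\|v\|}{2R}.$$

Applying $J$, we get $\|\tilde z-Jy\|\le\mu\|v\|/(2R)$, and so $\|z-Jy\|\le3\mu\|v\|/(2R)$. As $\nabla\Phi(x)-\nabla\Phi(y)=\delta-(z-Jy)$, it follows from (2.3) that

$$\Phi(x)-\Phi(y)\le\mu\langle g,v\rangle-\tfrac12\|\delta\|^2+\frac{3\mu}{2R}\|v\|\|\delta\|.\tag{3.7}$$

Now take $w=\lambda g/2$ in (3.4). We have $\|w\|\le M^2\|v\|\le h$ and $\lambda/(4R)\le t$, so $2f(p+w)\le\frac\lambda4(2-3t)\|g\|^2$. Using $\lambda\mu\|g\|^2\ge\|\delta\|^2$, we find

$$2\mu\langle g,x-p\rangle\ge2\mu f(x)+\big(\tfrac12+\tfrac34t\big)\|\delta\|^2.\tag{3.8}$$

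Expanding $\|y-p\|^2$ and using (3.6)–(3.8), we conclude that

$$\begin{aligned}
\|y-p\|^2-\|x-p\|^2+B(y)-B(x)&\le\frac\mu{2R}\big(3\|v\|\|\delta\|-\|v\|^2\big)-\tfrac34t\|\delta\|^2\\
&\le\Big(\frac{9\mu}{8R}-\frac34t\Big)\|\delta\|^2\le-\frac t2\|\delta\|^2.
\end{aligned}$$

This proves (3.2).

It remains to check (3.3). The function $B=\frac12\max\{4R^2\rho^2-\psi^2,0\}$ is $2R\rho$-Lipschitzian, which settles the case $\|\delta\|=\rho$. Otherwise $\mu=\lambda$, and convexity of $\Phi$ gives

$$B(y+e)-B(y)\le\|\nabla\Phi(y)\|\|e\|\le(R\|g\|+\|\delta\|)\|e\|\le2MR\|\delta\|\|e\|.\qquad■$$

We now introduce the iterative scheme. Let $L>0$, and let $\{\xi_n\}$ be independent copies of $\xi$. Given an index $m\ge2$ and a point $x_m\in H$, define, for $n\ge m$,

$$\begin{cases}
y_n=x_n-\mu_n\nabla f(x_n),\qquad\mu_n=\min\{\lambda_n,\ \rho_n/\|\nabla f(x_n)\|\},\\
u_n=(1-\alpha_n)y_n+\alpha_nQy_n,\\
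x_{n+1}=(I-s_nF)u_n+\sigma_n\xi_n.
\end{cases}\tag{3.9}$$

The parameters are deterministic, are defined for all $n\ge2$, and satisfy the following conditions.

(C1) $s_n=n^{-a}$, $\alpha_n=s_n^{1/2}$ and $\sigma_n=s_n^q$, where $0<a\le1$ and $q\ge2$.

(C2) $\{\lambda_n\}\subset(0,\infty)$ is nondecreasing, and $\lambda_n\to2/L$.

(C3) $\{\rho_n\}\subset(0,\infty]$ is nonincreasing, and $\rho_n\ge s_n^{1/4}$ for large $n$.

We enlarge $M$ so that $1/M\le\lambda_n\le M$ for all $n$. Step $n$ is called *capped* if $\mu_n<\lambda_n$. Note that $q$ may be arbitrarily large.

**Theorem 3.2.** *Assume (A1)–(A2), (C1)–(C3) and one of the following:*

*(i) $L>L_*$ and $\rho_n\to0$;*

*(ii) $\Omega_L\ne\emptyset$, $\rho_n=s_n^{1/4}$, and $2-\lambda_nL\ge4s_n^{\theta/10}$ for large $n$.*

*Then, for every starting point, the sequence generated by (3.9) converges in norm, almost surely, to the solution $x_L$ of (1.3). The number of capped steps up to time $n$ is $o(n)$.*

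*Proof.* There are four steps, and the first three use neither (i) nor (ii). The letter $c$ denotes positive constants independent of $n$. Given positive numbers $t_n$, put

$$\delta_n=\mu_n\nabla f(x_n),\qquad D_n=\frac{t_n}4\|\delta_n\|^2+\frac{\alpha_n}2\|Ay_n\|^2.$$

Call $(p,\{t_n\})$ *admissible* if $p\in\Omega$ and, for all large $n$, the hypotheses of Theorem 3.1 hold for $(p,\lambda_n,t_n,\rho_n)$ and

$$t_n\ge s_n^{1/10},\qquad t_{n+1}\le t_n,\qquad\rho_{n+1}/t_{n+1}\le\rho_n/t_n.$$

Let $B_n$ be the corresponding function from Theorem 3.1. For large $n$,

$$0\le B_{n+1}\le B_n\le50M^2\rho_n^2/t_n^2\le1.\tag{3.10}$$

Put $E_n=\|x_n-p\|^2+B_n(x_n)$.

**Step 1.** *If $(p,\{t_n\})$ is admissible, then $\{x_n\}$ is bounded and*

$$E_{n+1}\le E_n-D_n-2s_n\langle Fx_n,x_n-p\rangle+o(s_n).\tag{3.11}$$

Let $n$ be large and put $X_n=1+\|x_n-p\|$. Since $\|\delta_n\|\le1$, the norms $\|y_n-p\|$, $\|u_n-p\|$ and $\|Ay_n\|$ are at most $X_n$. Hence $\|Fu_n\|\le cX_n$, and

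$$\|u_n-x_n\|\le\|\delta_n\|+\alpha_nX_n,\qquad\|x_{n+1}-y_n\|\le\alpha_n\|Ay_n\|+cs_nX_n.$$

Using $\sigma_n\le s_n^2$ and then (2.2), we get

$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\|u_n-p\|^2-2s_n\langle Fu_n,u_n-p\rangle+cs_n^2X_n^2\\
&\le\|y_n-p\|^2-\alpha_n\|Ay_n\|^2-2s_n\langle Fx_n,x_n-p\rangle+cs_nX_n\|\delta_n\|+cs_n\alpha_nX_n^2.
\end{aligned}$$

By (3.2), (3.3) and (3.10),

$$\|y_n-p\|^2+B_{n+1}(x_{n+1})\le E_n-\frac{t_n}2\|\delta_n\|^2+\frac c{t_n}\|\delta_n\|\big(\alpha_n\|Ay_n\|+s_nX_n\big).$$

Add these two estimates. The terms linear in $\|\delta_n\|$ have sum at most

$$\frac{t_n}4\|\delta_n\|^2+ct_n^{-3}\big(\alpha_n^2\|Ay_n\|^2+s_n^2X_n^2\big).$$

Since $\alpha_nt_n^{-3}\le s_n^{1/5}\to0$ and $s_n=\alpha_n^2$, it follows that

$$E_{n+1}\le E_n-D_n-2s_n\langle Fx_n,x_n-p\rangle+cs_n\alpha_n(1+E_n).$$

Strong monotonicity gives $2\langle Fx_n,x_n-p\rangle\ge\eta\|x_n-p\|^2-\|Fp\|^2/\eta\ge\eta E_n-c$. Therefore $E_{n+1}\le(1-\eta s_n/2)E_n+cs_n$ for large $n$. So $\{E_n\}$ is bounded, and (3.11) follows.

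Now let $N_n=\lceil\log^2n\rceil$ and $I_n=\{n,\dots,n+N_n-1\}$. Call the index $n$ *quiet* if

$$\mu_j=\lambda_j\quad\text{and}\quad\|x_{j+1}-x_n\|\le s_n^{1/5},\quad\forall j\in I_n,$$

and the point $x=x_n$ satisfies

$$\max\{f(x),\|\nabla f(x)\|,\|Ax\|\}\le s_n^{1/5}.\tag{3.12}$$

**Step 2.** *For every $K>0$ there is an index $n(K)$, independent of the trajectory, with the following property. If $n\ge n(K)$, if $\|x_j\|\le K$ and $t_j\ge s_j^{1/10}$ on $I_n$, and if $\sum_{j\in I_n}D_j\le K\sum_{j\in I_n}s_j$, then $n$ is quiet.*

We have $s_j/s_n\to1$ uniformly on $I_n$, and $N_n$ grows more slowly than any power of $1/s_n$. Hence, for large $n$, the bound $D_j\le KN_ns_n$ gives

$$\|\delta_j\|\le s_n^{2/5}<\rho_j,\qquad\|Ay_j\|\le s_n^{2/9},\quad\forall j\in I_n.$$

So no step in $I_n$ is capped, and $\|\nabla f(x_j)\|$ and $\|x_{j+1}-x_j\|$ are $O(s_n^{2/5})$. Finally, $f(x_n)\le\|\nabla f(x_n)\|\,d(x_n,\Gamma)$ and $\|Ax_n\|\le\|Ay_n\|+\|\delta_n\|$. These bounds give all the required inequalities.

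**Step 3.** *There are sets $Y_n\subset\{f\le1\}$ and summable numbers $\pi_n$, independent of $m$ and $x_m$, such that:*

*(a) if $n_k\to\infty$, $z_k\in Y_{n_k}$ and $z_k\rightharpoonup z$, then $z\in\Omega_L$;*

*(b) for $n>m$, the event $Z_n=\{n\text{ is quiet and }x_n\notin Y_n\}$ has probability at most $\pi_n$.*

Fix $e=d_i$ and $\varepsilon>0$, and consider the event

$$n\text{ is quiet}\quad\text{and}\quad\langle\nabla^2f(x_n)e,e\rangle>L+\varepsilon.\tag{3.13}$$

We compare two trajectories, as in [12]. Fix all $\xi_j$ with $j\ne n-1$. Suppose that two values of $\xi_{n-1}$ in the unit ball, differing by $\tau e\ne0$, both lead to (3.13). Denote the trajectories by $\{x_j\}$ and $\{x_j'\}$ and put $w_j=x_j-x_j'$, so that $w_n=\sigma_{n-1}\tau e$.

For large $n$ and $n\le j\le n+N_n$, both trajectories lie in the ball of radius $2s_n^{1/5}$ about $x_n$, and this ball lies in $U$. Let $T_j=I-\lambda_j\nabla^2f(x_n)$. No step in $I_n$ is capped, and $A$ and $F$ are Lipschitzian. Hence (A1) gives

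$$\|w_{j+1}-T_jw_j\|\le\gamma_n\|w_j\|,\quad\forall j\in I_n,\qquad\text{where }\gamma_n=cs_n^{\theta/5}.$$

Since $T_j$ is self-adjoint, for $j,j+1\in I_n$ we have

$$\begin{aligned}
\|w_{j+1}\|^2&\le\langle T_jw_{j+1},w_j\rangle+\gamma_n\|w_j\|\|w_{j+1}\|\\
&\le\|w_j\|\Big(\|w_{j+2}\|+\big[2\gamma_n+M(\lambda_{j+1}-\lambda_j)\big]\|w_{j+1}\|\Big).
\end{aligned}$$

Thus, as long as they are defined, the ratios $\beta_j=\|w_{j+1}\|/\|w_j\|$ satisfy

$$\beta_{j+1}\ge\beta_j-2\gamma_n-M(\lambda_{j+1}-\lambda_j),\qquad\beta_n\ge\lambda_n(L+\varepsilon)-1-\gamma_n.$$

The last lower bound tends to $1+2\varepsilon/L$, while $2N_n\gamma_n+M(2/L-\lambda_n)\to0$. By induction, $\beta_j\ge1+\varepsilon/L$ for all $j\in I_n$, once $n$ exceeds a deterministic index. As $\|w_{n+N_n}\|\le4$, we get

$$|\tau|\le4\sigma_{n-1}^{-1}(1+\varepsilon/L)^{-N_n}.$$

By Lemma 2.4, the probability of (3.13) is at most $c(e)$ times this bound, which is summable in $n$.

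Consequently, for each $k$, the event that $n$ is quiet and $\max_{i\le k}\langle\nabla^2f(x_n)d_i,d_i\rangle>L+1/k$ has probability at most $\pi_{n,k}$, where $\sum_n\pi_{n,k}<\infty$. These bounds do not depend on $m$ or $x_m$. Choose $\nu_1<\nu_2<\cdots$ with $\sum_{n\ge\nu_k}\pi_{n,k}\le2^{-k}$. Put $k_n=k$ for $\nu_k\le n<\nu_{k+1}$, and $k_n=1$ for $n<\nu_1$. Define

$$Y_n=\Big\{x:\ (3.12)\text{ holds and }\max_{i\le k_n}\langle\nabla^2f(x)d_i,d_i\rangle\le L+1/k_n\Big\},\qquad\pi_n=\pi_{n,k_n}.$$

Then (b) holds, and (a) follows from Lemma 2.3.

**Step 4.** *On every trajectory for which only finitely many $Z_n$ occur, $x_n\to x_L$.*

By the Borel–Cantelli lemma, such trajectories have probability one. We first choose an admissible pair.

In case (i), take $p_0\in\Omega$ with $\ell(p_0)<L$, and let $p=x_L+\tau(p_0-x_L)$, where $\tau\in(0,1]$ is so small that $\|p-x_L\|\le1$. By Lemma 2.3, $\ell(p)<L$. Since $\rho_n\to0$, the constant sequence $t_n=(L-\ell(p))/(2L)$ gives an admissible pair.

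In case (ii), take $p=x_L$ and $t_n=s_n^{\theta/10}$. Then $\rho_n/t_n$ decreases to $0$ and $t_n^{-1}(\rho_n/t_n)^\theta\le s_n^{\theta/20}\to0$. So (3.1) holds for large $n$, and the pair is admissible.

In both cases $\{x_n\}$ is bounded by Step 1, and $E_n-\|x_n-p\|^2\to0$ by (3.10). Put $c_0=\|Fx_L\|+\kappa(1+\sup_n\|x_n-x_L\|)$, which does not depend on $p$. Then

$$\langle Fx_n,x_n-p\rangle\ge\eta\|x_n-p\|^2+\langle Fx_L,x_n-x_L\rangle-c_0\|p-x_L\|.\tag{3.14}$$

By (3.11), there is $K>0$ such that, for large $j$,

$$E_{j+1}\le E_j-D_j+Ks_j.\tag{3.15}$$

Divide the indices into consecutive blocks $I_{n_k}$, where $n_{k+1}=n_k+N_{n_k}$, and put $S_k=\sum_{j\in I_{n_k}}s_j$. Then $S_k\to0$ and $\sum_kS_k=\infty$.

If $\sum_{j\in I_{n_k}}D_j\ge(K+1)S_k$, then $E_{n_{k+1}}\le E_{n_k}-S_k$. For all other large $k$, Step 2 shows that $n_k$ is quiet, and hence $x_{n_k}\in Y_{n_k}$. Along these $k$, Step 3(a) and (1.3) give $\langle Fx_L,x_{n_k}-x_L\rangle\ge-o(1)$. Also $x_j-x_{n_k}\to0$ uniformly on these blocks. Summing (3.11) and using (3.14), we obtain for them

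$$E_{n_{k+1}}\le E_{n_k}-2S_k\big(\eta E_{n_k}-c_0\|p-x_L\|-o(1)\big).$$

Let $b>c_0\|p-x_L\|/\eta$. For all large $k$, we have shown that $E_{n_k}\ge b$ implies $E_{n_{k+1}}\le E_{n_k}-cS_k$. Therefore $E_{n_k}<b$ infinitely often. Moreover, by (3.15), $E_j\le E_{n_k}+KS_k$ for $n_k\le j\le n_{k+1}$. Since $S_k\to0$, these facts give $\limsup_nE_n\le b$. Consequently,

$$\limsup_n\|x_n-x_L\|\le\|p-x_L\|+\big(c_0\|p-x_L\|/\eta\big)^{1/2}.$$

The right-hand side is zero in case (ii), and tends to zero with $\tau$ in case (i).

Finally, a capped step has $D_j\ge t_j\rho_j^2/4$. Summing (3.15) bounds the number of capped steps up to time $n$ by

$$O\Big(\frac1{t_n\rho_n^2}\sum_{j\le n}s_j\Big)=O\big(ns_n^{2/5}\log n\big)=o(n).\tag{3.16}$$

The theorem is proved. ■

Taking $L=L_*$ in case (ii), we obtain a single-loop method for the THVI. Its parameters do not depend on $M$ or $\theta$.

**Corollary 3.1.** *Assume (A1)–(A2), $L_*>0$ and $\Xi\ne\emptyset$. In (3.9), take*

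$$s_n=\frac1n,\quad\alpha_n=n^{-1/2},\quad\sigma_n=n^{-2},\quad\rho_n=n^{-1/4},\quad\lambda_n=\frac2{L_*}\Big(1-\frac1{\log(n+2)}\Big).$$

*Then, from every starting point, $\{x_n\}$ converges in norm, almost surely, to the unique solution of THVI (1.4). If $F=I$, the limit is the element of minimum norm in $\Xi$.*

The next corollary covers the method without a cap. It shows that the choice of limit is made by the step size and not by the cap.

**Corollary 3.2.** *Assume (A1)–(A2), (C1)–(C2), $L>L_*$ and $\rho_n\equiv\rho\in(0,\infty]$. Almost surely, $x_n\to x_L$ if and only if $\nabla f(x_n)\to0$.*

*Proof.* Necessity is clear. Consider a trajectory with $\nabla f(x_n)\to0$ on which only finitely many $Z_n$ occur. Eventually no step is capped. So its tail also satisfies (3.9), with the same quiet indices, for the caps

$$\rho_n'=\max\Big\{s_n^{1/4},\ \frac2L\sup_{j\ge n}\|\nabla f(x_j)\|\Big\}\downarrow0.$$

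Steps 1, 2 and 4 above argue about a single trajectory, so they give $x_n\to x_L$. ■

In finite dimensions, one more derivative makes a vanishing cap unnecessary.

**Theorem 3.3.** *Let $H=\mathbf R^d$, let $f$ be convex and of class $C^3$, and let $\Gamma$ be bounded. Assume (A2) and (C1), and take $\lambda_n\equiv2/L$ and $\rho_n\equiv\rho$.*

*(a) If $L>L_*$ and $\rho>0$ is sufficiently small, then, from every starting point, almost surely $x_n\to x_L$ and only finitely many steps are capped.*

*(b) If $L>L_*$ and $\rho=\infty$, there is $t>0$ such that $\mathbf P(x_n\to x_L)\to1$ as $m\to\infty$, uniformly over starting points with $d(x_m,\Omega_L)\le t$.*

*(c) If $L<L_*$ and $\rho=\infty$, then, from every starting point, the probability that $\{x_n\}$ converges to a point of $\Omega$ is zero.*

*Proof.* Condition (A1) holds with $\theta=1$. After multiplying $f$ by $2/L$, we may assume that $L=2$ and $\lambda_n\equiv1$. In Steps 1–3, let $L_*<2$ and fix $p_0\in\Omega$ with $\ell(p_0)<2$.

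**Step 1.** *A local refinement of (3.2).*

Let $t>0$ and let $p\in\Omega$ satisfy $\ell(p)\le2-4t$. Put

$$P(w)=D^3f(p)[w,w,w],\qquad W(x)=-\tfrac12f(x)+\tfrac1{24}P(\nabla f(x)),\qquad V(x)=\|x-p\|^2+W(x).$$

Since $\Gamma$ is compact, the estimates in this step are uniform in $p$ and $t$. On a ball of fixed small radius about $p$,

$$\tfrac14\|x-p\|^2\le V(x)\le2\|x-p\|^2,\quad\|\nabla f(x)\|\le3\|x-p\|,\quad\|\nabla W(x)\|\le c\|\nabla f(x)\|.\tag{3.17}$$

Let $g=\nabla f(x)$, $y=x-g$ and $z=x-g/2$. Inequality (3.4) with $w=g/2$ gives

$$\|y-p\|^2-\|x-p\|^2\le2f(p+g/2)-2f(x).$$

By Taylor's formula, as $\|x-p\|\to0$,

$$\begin{aligned}
2f(p+g/2)&\le(\tfrac12-t)\|g\|^2+\tfrac1{24}P(g)+o(1)\|g\|^3,\\
\tfrac32f(x)+\tfrac12f(y)&=2f(z)+\tfrac12\|g\|^2-\tfrac1{24}P(g)+o(1)\|g\|^3.
\end{aligned}$$

Furthermore, $\|\nabla f(y)\|\le c\|g\|$ and $\nabla f(y)+g=2\nabla f(z)+O(\|g\|^2)$. Also $\|\nabla f(z)\|^2\le2Mf(z)$, because $f(z-\nabla f(z)/M)\ge0$. Since $P$ is odd,

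$$\tfrac1{24}\big(P(\nabla f(y))+P(g)\big)\le c\|g\|^2\big(\sqrt{f(z)}+\|g\|^2\big)\le2f(z)+c\|g\|^4.$$

Combining these estimates, we obtain

$$V(y)\le V(x)-t\|g\|^2+o(1)\|g\|^3.\tag{3.18}$$

**Step 2.** *For every sufficiently small $t>0$ there is $n_0(t)$ with the following property. If $n\ge n_0(t)$, $d(x_n,\Omega_L)\le t$ and no $Z_j$ with $j>n$ occurs, then $d(x_j,\Omega_L)\to0$.*

Let $\bar x$ be the point of $\Omega_L$ nearest to $x_n$, and put

$$p=\bar x+\frac{4t}{2-\ell(p_0)}(p_0-\bar x).$$

Then $p\in\Omega$, $\ell(p)\le2-4t$ and $\|x_n-p\|\le c_1t$, where $c_1\ge1$ is independent of $t$.

Suppose that $j\ge n$ and $\|x_j-p\|\le4c_1t$. For small $t$, step $j$ is not capped, $\|\delta_j\|\le12c_1t$, and (3.18) gives $V(y_j)\le V(x_j)-\frac t2\|\delta_j\|^2$. Moreover, $\|u_j-p\|\le\|y_j-p\|\le16c_1t$. With $e=x_{j+1}-y_j$, we have $\|e\|\le\alpha_j\|Ay_j\|+cs_j$. For large $n$, (3.17) and (2.2) give

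$$\begin{aligned}
W(x_{j+1})-W(y_j)&\le c(\|\delta_j\|+\|e\|)\|e\|\le\tfrac t4\|\delta_j\|^2+ct^{-1}\|e\|^2,\\
\|x_{j+1}-p\|^2&\le\|y_j-p\|^2-\alpha_j\|Ay_j\|^2+cts_j+cs_j^2.
\end{aligned}$$

Define $D_j$ with $t_j\equiv t$. If $n_0(t)$ is large, it follows that $\|x_{j+1}-p\|\le17c_1t$ and

$$V(x_{j+1})\le V(x_j)-D_j+c_2ts_j,$$

where $c_2>0$ is independent of $t$.

Let $\bar n$ be the largest index with $\sum_{j=n}^{\bar n-1}s_j\le t/c_2$. By induction and (3.17),

$$V(x_j)+\sum_{i=n}^{j-1}D_i\le3c_1^2t^2,\qquad\|x_j-p\|\le4c_1t\qquad(n\le j\le\bar n).$$

Form consecutive blocks starting from $n+1$, and keep those that end before $\bar n$. For large $n$, the sum of the $s_j$ over these blocks is at least $t/(2c_2)$. Hence one of them, say $I_{n'}$, satisfies $\sum D_j\le6c_1^2c_2t\sum s_j$. By Step 2 of the proof of Theorem 3.2, $n'$ is quiet, and so $x_{n'}\in Y_{n'}$.

The set $\{f\le1\}$ is compact, so Step 3(a) of that proof gives

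$$\sup_{x\in Y_j}d(x,\Omega_L)\to0\quad\text{as }j\to\infty.\tag{3.19}$$

Thus $d(x_{n'},\Omega_L)\le t$ if $n_0(t)$ is large, and the argument can be repeated from $n'>n$. We conclude that $d(x_j,\Omega_L)\le4c_1t$ for all $j\ge n$, and that $x_j\in Y_j$ infinitely often. By (3.19), $\liminf_jd(x_j,\Omega_L)=0$. The same argument therefore applies, from a later index, with any smaller $t$. This proves the assertion.

**Step 3.** *Proof of (a) and (b).*

If $d(x_j,\Omega_L)\to0$, then $\nabla f(x_j)\to0$. By Step 2 and Corollary 3.2, the probability in (b) is therefore at least $1-\sum_{j>m}\pi_j$ when $m\ge n_0(t)$. This proves (b).

For (a), put $t_n\equiv(2-\ell(p_0))/4$ and choose $\rho$ so small that (3.1) holds. Then $(p_0,\{t_n\})$ is admissible, so $\{x_n\}$ is bounded and (3.15) holds. Since $E_j\ge0$ and $\sum s_j=\infty$, infinitely many blocks satisfy $\sum D_j\le(K+1)\sum s_j$. Hence there are infinitely many quiet indices, and (3.19) gives $\liminf_nd(x_n,\Omega_L)=0$ almost surely. By Step 2, almost surely $\nabla f(x_n)\to0$. So only finitely many steps are capped, and Corollary 3.2 gives $x_n\to x_L$.

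**Step 4.** *Proof of (c).*

This is a standard instability argument; compare [14]. For $\bar x\in\Omega$, the least eigenvalue of $T=I-\nabla^2f(\bar x)$ is $-\nu<-1$. Let $\Pi$ be the orthogonal projection onto its eigenspace. Choose $\nu'\in[1,\nu)$ bounding the moduli of the other eigenvalues, and choose $0<\gamma<(\nu-\nu')/4$.

Consider two trajectories in a small open ball $O$ about $\bar x$ that use the same perturbation at a large time $j$. Their difference satisfies $\|w_{j+1}-Tw_j\|\le\gamma\|w_j\|$. If $\|(I-\Pi)w_j\|\le\|\Pi w_j\|$, then

$$\|\Pi w_{j+1}\|\ge(\nu-2\gamma)\|\Pi w_j\|\ge(\nu'+2\gamma)\|\Pi w_j\|\ge\|(I-\Pi)w_{j+1}\|.$$

Since $\nu-2\gamma>1$, two such trajectories cannot both remain in $O$ if they differ at a large time $n$ by a nonzero vector in the range of $\Pi$. Lemma 2.4, applied to $\xi_{n-1}$ with $\tau=0$, gives $\mathbf P(x_j\in O\ \forall j\ge n)=0$ for all large $n$. Finitely many such balls cover $\Omega$, and (c) follows. ■

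**Remark 3.1.** If $L>L_*$, Theorem 3.2 allows $\lambda_n\equiv2/L$, $s_n=1/n$ and $\rho_n=1/\log n$. By the first bound in (3.16), all but $O(\log^3n)$ of the first $n$ steps then use the full step size $2/L$.

**Remark 3.2.** In the following examples $C=H$, $\Theta=0$ and $\varphi=0$.

(i) Let $\chi\ge0$ be a smooth convex function on $\mathbf R$ that vanishes exactly on $[-1,1]$, has bounded second and third derivatives, and satisfies $\chi''(u)\ge4$ for $|u|\ge\pi/3$. Put

$$f_0(u,v)=2v^2-(1-\cos v)\cos u+\chi(u).$$

Then $\partial_{vv}f_0\ge3$ and $\partial_{uv}f_0=\sin u\sin v$. For $|u|\le\pi/3$ we have $\partial_{uu}f_0\ge\frac12(1-\cos v)\ge\frac14\sin^2v$, and otherwise $\partial_{uu}f_0\ge2$. So $f_0$ is convex.

Here $\Gamma=[-1,1]\times\{0\}$ and $\ell(u,0)=4-\cos u$ on $\Gamma$. For $F(u,v)=(u-1,v)$, the variational inequality over $\Gamma$ has the solution $(1,0)$, whereas

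$$x_L=(\arccos(4-L),0),\qquad3\le L<4-\cos1.$$

Without the perturbation, the sequence started at $(1,0)$ is constant. So the perturbation cannot be omitted from Theorem 3.2.

(ii) For $f(x)=x^2/2+x^4/4$ on $\mathbf R$ and $F=I$, the method without a cap diverges from distant starting points. So the cap cannot be omitted from the global statements.

(iii) On $l^2\times l^2$, let $f(u,v)=\sum_ic_if_0(u_i,v_i)$, where $\{c_i\}$ is dense in $(0,1]$. Then (A1) holds, $L_*=3$ and $0\in\Xi$, so Corollary 3.1 applies. The spectrum of $\nabla^2f(0)$ is the whole interval $[0,3]$. Also, $f$ takes arbitrarily small values at points of norm $1$ and at distance $1$ from $\Gamma$, so there is no error bound.

## 4. Concluding Remarks

For the scheme (3.9), the admissible step sizes are governed by the least Hessian norm on the solution set, rather than by the Lipschitz constant of $\nabla f$. The step size also determines the limit, through the constraint $\ell\le L$.

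In [1] the gradient mappings are nonexpansive. The explicit theorem there assumes bounded iterates and an error bound, which forces every minimizer to solve the equilibrium problem. Theorem 3.2 needs none of these. It does not contain the results of [1], however. Our minimization problem is unconstrained, our middle level is the particular problem (1.5), and the resolvent enters with a vanishing weight. Corollary 3.1 also uses the value $L_*$.

The edge of stability was documented by Cohen et al. [6]. Damian, Nichani and Lee [7] identified the implicit constraint $\ell\le2/\lambda$. Their theorem concerns a finite time interval and assumes a Lipschitzian third derivative and a single eigenvalue at the threshold. Their reduced model has a conserved quantity, which is the closest precursor of (3.2) that we know. The central flow of [8] allows several such eigenvalues and was derived informally; see [16] for a perturbative derivation and [17] for averaging principles. Long steps near a manifold of minimizers are studied in [15, 19, 20].

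That literature allows nonconvex functions, which we do not. In the convex case, Theorem 3.2 identifies the limit from every starting point and gives norm convergence in Hilbert space. It requires no third derivative, spectral gap or nondegeneracy of the minimizers. To our knowledge, this result and inequality (3.2) are new.

Several auxiliary ideas are borrowed. Capped steps are familiar from subgradient methods [11]. The comparison of two perturbed trajectories follows Jin et al. [12], and the estimate of the ratios $\beta_j$ is a discrete form of the classical logarithmic convexity method. The two kinds of blocks in the proof of Theorem 3.2 are in the spirit of Maingé's two-case argument [13]. Midpoints of consecutive iterates, used for (3.18), also appear in [18].
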